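# Learning Under Moral Hazard Beyond Linear Contracts: The Exact Value of Repeated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms and platforms often measure the same hidden effort more than once. In the multitasking problem with costs homogeneous of degree $k$, Zuo (2024) used a second measurement as an instrument and obtained logarithmic regret against the best linear contract. We determine how far this benchmark can be beaten. With $m$ independent unbiased signals of unknown distribution, multilinear contracts are max-min optimal, and their largest possible gain over linear contracts is exactly a factor $\min\{m,\lfloor k\rfloor\}^{1/(k-1)}$. For signals of bounded range, we find the exact number needed to reach the first best. Finally, for $k\ge2$ the regret against the linear benchmark can be made $-\Omega(T)$, while the regret against the optimal contract can stay linear for exponentially many rounds.

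## 1 INTRODUCTION

Data-driven incentive schemes usually have several measurements of the same work. A driver is rated by many passengers, and a translation may be graded by two reviewers. A principal can use the extra measurements to estimate what effort is worth. She can also use them to change how she pays.

Consider a worker whose effort $a$ is worth $a$ and costs him $a^2/2$. The best piece rate is $1/2$, and it earns the principal $1/4$. Now suppose two reviewers give independent, nonnegative, unbiased scores, and the worker is paid half their product. Whatever the noise, his expected pay is exactly his cost. He is willing to choose $a=1$, and the principal earns the whole surplus, $1/2$.

Next, change the cost to $a^{1.9}/2$. The product contract now invites unbounded effort, and we show that nothing can replace it. Without a bound on the noise, no contract on any number of scores guarantees more than a piece rate.

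We study this phenomenon in the multitasking model of Holmström and Milgrom (1991), in the form used by Zuo (2024). That paper shows that the best linear contract is $\theta/k$ for every agent, where $\theta$ is the vector of task values. With two signals and diverse agents, it gives an algorithm with regret $\tilde O(d/\lambda_0^2)$ against this contract, where $d$ is the number of tasks and $\lambda_0$ measures diversity. We ask how much more the same signals can deliver.

### 1.1 Contributions

We first characterize the optimal contract. For any population of agents, it is multilinear of degree at most $r=\min\{m,\lfloor k\rfloor\}$ (Theorem 1). It beats $\theta/k$ if and only if $r\ge2$. The gain is at most a factor $r^{1/(k-1)}$, with equality for equally productive agents (Theorem 2).

We then let the range of a signal be $L$ times the efficient output of a given agent. The first best is attainable if and only if $m\ge k+(\lceil k\rceil-k)L$. Below this threshold we find the value of additional signals up to constant factors (Theorem 3).

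Finally we turn to learning. For $k\ge2$, logarithmic regret against $\theta/k$ improves to $-\Omega(T)$ (Theorem 4). The full gain is learnable when agents are identical (Proposition 1). With diverse agents it can take exponentially many rounds, even if $\theta$ is known (Theorem 5).

### 1.2 Related Work

**Robust Contracts.** Carroll (2015) showed that linear contracts are max-min optimal when the agent's actions are unknown. Closest to us are Dütting et al. (2019) and Zuo (2026). They prove that linear contracts are max-min optimal when only the mean of the signal is known, for scalar and vector signals respectively. Zuo (2026) also computes the gap to the first best under homogeneity. These results correspond to $m=1$, and we borrow their idea of placing the noise on extreme points. Kambhampati (2024) finds non-affine robust contracts for a different reason, in a model with several agents and unknown actions.

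**Multiple Observations.** That $m$ independent samples give unbiased estimates of degree-$m$ polynomials of the mean goes back to Halmos (1946). Casalaina-Martin et al. (2017) use such products for elicitation. Concentrating pay on informative outcomes under limited liability is classical (Innes, 1990). Frick et al. (2023) study convergence to the first best as signals of known distribution accumulate. Our thresholds are exact at finite $m$ and need no knowledge of the distribution.

**Learning Contracts.** Zhu et al. (2023) and Ai et al. (2026) give nearly linear regret lower bounds for general contracts with unrestricted actions. Theorem 5 applies even with homogeneous costs and no noise. Its proof combines the textbook two-type rent bound (Laffont and Martimort, 2002) with the familiar device of hiding a random cap of a convex body.

## 2 THE MULTITASKING PROBLEM WITH REPEATED SIGNALS

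An agent chooses a hidden effort $a\in\mathbb R_+^d$. The principal receives a private, non-contractible benefit $y$ with mean $\langle\theta,a\rangle$, where $\theta$ has positive entries. We call $v=\langle\theta,a\rangle$ the *output*.

**Assumption 1.** The agent's cost $c$, his *type*, is drawn from a finitely supported *population* $\mathcal D$. Every type is strictly increasing, strictly convex, continuously differentiable, and homogeneous of degree $k>1$.

**Assumption 2.** Given $a$, the signals $x^1,\dots,x^m\in\mathbb R_+^d$ are independent draws from a distribution $F_a$ with mean $a$. We call $F=(F_a)$ the *noise model*.

A contract is a measurable payment $w(x^1,\dots,x^m)\ge0$. Signals are taken nonnegative so that linear contracts satisfy this limited liability constraint.

**Agent's Response.** Let $W(a)=\mathbb E[w\mid a]$. The agent maximizes $W(a)-c(a)$ and breaks ties in the principal's favor. Zero effort is free, so $W(a)\ge c(a)$ at his choice. We write $a(\beta)$ for his response to the linear contract $\langle\beta,x^1\rangle$.

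**Principal's Utility.** Let $U(w,F)=\mathbb E_{\mathcal D}[\langle\theta,a\rangle-W(a)]$, with $U=-\infty$ if some type has no such choice. Her best guarantee is
$$V_m=\sup_w\inf_F U(w,F).$$

**Benchmarks.** By homogeneity, the least cost at which a given type can produce output $v$ has the form $C(v)=v^k/(k\bar v^{k-1})$. Here $\bar v$ is his efficient output. For $\rho>0$, differentiation gives
$$\max_{v\ge0}\Big\{v-\frac k\rho C(v)\Big\}=\rho^{1/(k-1)}u_c,\quad\text{attained at } v_\rho=(\rho/k)^{1/(k-1)}\bar v, \tag{1}$$
where $u_c=(1-1/k)v_1$.

The contract $\theta/k$ induces $v_1$ and earns $u_c$, so the linear benchmark is $u^*=\mathbb E_{\mathcal D}[u_c]$. The case $\rho=k$ is the *first best*. Since $k<e^{k-1}$, we have $\bar v/e\le v_\rho\le\bar v$ for $1\le\rho\le k$.

## 3 OPTIMALITY OF MULTILINEAR CONTRACTS

Take a polynomial $W(a)$ with nonnegative coefficients and degree at most $m$. Replace each monomial $a_{i_1}\cdots a_{i_j}$ by $x^1_{i_1}\cdots x^j_{i_j}$. We call the result a *multilinear contract*. Its expected payment is $W(a)$ under every noise model. This remains true for signed or non-identical signals, provided they are independent and unbiased.

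Our upper bounds use the following noise model $F^M$. If $\langle\theta,a\rangle\le M$, each signal equals $(M/\theta_i)\mathbf e_i$ with probability $\theta_ia_i/M$, and equals $0$ with the remaining probability. If $\langle\theta,a\rangle>M$, each signal equals $a$. This noise is bounded, hence subgaussian with a parameter that grows with $M$.

Throughout, $r=\min\{m,\lfloor k\rfloor\}$.

**Theorem 1.** *For every population, $V_m$ is attained by a multilinear contract of degree at most $r$. Moreover, $V_m=\lim_{M\to\infty}\sup_wU(w,F^M)$.*

*Proof.* For every $M$ we have $\sup_wU(w,F^M)\ge V_m\ge u^*>0$. Let $\bar V$ be the limit superior of these suprema. It suffices to find a multilinear contract of degree at most $r$ that earns at least $\bar V$.

Along a sequence $M\to\infty$, choose $w_M$ with $0\le U(w_M,F^M)\to\bar V$. The utility from a type is at most $\langle\theta,a\rangle-c(a)$, which is bounded above and tends to $-\infty$ as $\|a\|\to\infty$. There are finitely many types, so all chosen efforts and expected payments stay bounded. Fix a type $c_0$. His optimality gives a constant $R$ with
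$$W_M(a)\le c_0(a)+R\quad\text{for all }a\text{ and }M.$$

For $\langle\theta,a\rangle\le M$, summing over signal profiles gives
$$W_M(a)=\sum_{|\alpha|\le m}b_{\alpha,M}\,a^\alpha\Big(1-\frac{\langle\theta,a\rangle}M\Big)^{m-|\alpha|},\qquad b_{\alpha,M}\ge0 .$$
Let $z=\mathbf 1/\langle\theta,\mathbf 1\rangle$ and evaluate at $a=tz$ with $1\le t\le M/2$. We obtain
$$b_{\alpha,M}\,z^\alpha\le2^m\,(c_0(z)+R)\,t^{k-|\alpha|}.$$
Taking $t=1$ shows that the coefficients are bounded. Taking $t=M/2$ shows that those with $|\alpha|>k$ tend to zero.

Along a subsequence, $W_M$ therefore converges locally uniformly to a polynomial $W$ with nonnegative coefficients and degree at most $r$. We may assume that each type's effort converges too, and its limit then maximizes $W-c$. The multilinear contract for $W$ thus earns at least $\bar V$. ∎

**Remark 1.** Homogeneity is needed only to lower the degree from $m$ to $r$. The proof shows that multilinear contracts are optimal for any finite population of continuous, nonnegative, superlinear costs with $c(0)=0$.

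**Theorem 2.** *For every population, $u^*\le V_m\le r^{1/(k-1)}u^*$. Moreover:*

*(a) If all types have the same $\bar v$, the upper bound is attained by*
$$w=\frac{v_r}k\prod_{j=1}^r\frac{\langle\theta,x^j\rangle}{v_r}.$$

*(b) If $r\ge2$, then $V_m>u^*$ for every population.*

*(c) The infimum of $V_m/u^*$ over populations is $1$.*

*Proof.* Take the polynomial $W$ from Theorem 1 and a best response $a$. The function $t\mapsto W(ta)-t^kc(a)$ is maximized at $t=1$, so
$$k\,c(a)=\langle\nabla W(a),a\rangle\le rW(a). \tag{2}$$
The utility from this type is at most $v-(k/r)C(v)$, and (1) gives the upper bound.

For (a), note that $v_r/k=(k/r)C(v_r)$. By producing $tv_r$ at least cost, the agent obtains $C(v_r)\big(\frac krt^r-t^k\big)$. This is maximized at $t=1$, where the principal earns $v_r-(k/r)C(v_r)$.

Part (b) follows from Lemma 1 below with $\beta=\theta/k$, for which $(k-1)s=u_c$. Part (c) is proved in Appendix A. ∎

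**Lemma 1.** *Let $k,m\ge2$ and $0\ne\beta\in\mathbb R_+^d$. Fix a type and suppose $s=\langle\beta,a(\beta)\rangle\le\bar s$. Under the contract*
$$w=\langle\beta,x^1\rangle\Big(1+\frac{\langle\beta,x^2\rangle}{8\bar s}\Big),$$
*the principal's utility from this type is at least*
$$(k-1)s+\frac{s^2}{16\bar s}-\frac43\|\theta-k\beta\|\,\|a(\beta)\|.$$

*Proof.* The cheapest effort with $\langle\beta,a\rangle=ts$ is $t\,a(\beta)$. By Euler's identity it costs $t^ks/k$. Put $\delta=s/(8\bar s)\le1/8$. The agent maximizes $t+\delta t^2-t^k/k$, whose derivative is $t(1/t+2\delta-t^{k-2})$. The bracket is strictly decreasing, positive at $1$, and nonpositive at $4/3$. So the maximizer satisfies $1<t\le4/3$ and $t^{k-1}=1+2\delta t\le4/3$.

By convexity,
$$2\delta t=t^{k-1}-1\le(k-1)t^{k-2}(t-1)\le\frac{4}{3t}(k-1)(t-1).$$
Hence $(k-1)(t-1)-\delta t^2\ge\delta/2$. The principal's utility is $s[(k-1)t-\delta t^2]+t\langle\theta-k\beta,a(\beta)\rangle$, and the claim follows. ∎

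**Remark 2.** When $r=k$, the agent in (a) is indifferent among outputs. Mixing in an $\epsilon$ fraction of the linear contract $\theta$ makes his choice unique, and costs the principal an $\epsilon$ fraction of her utility.

**Remark 3.** Among linear contracts, treating all agents alike is free (Zuo, 2024). With repeated signals it is not. Personalized contracts guarantee $r^{1/(k-1)}u^*$ by (a). By (c), the worst-case price of uniformity is therefore exactly $r^{1/(k-1)}$.

## 4 SIGNALS OF BOUNDED RANGE

Theorem 2 lets the noise be arbitrarily large. We now quantify what a known bound is worth.

Fix a single type, and let $M=L\bar v$ with $L\ge e$. Let $\mathcal F_M$ be the set of noise models in which $\langle\theta,x^j\rangle\le M$ whenever $\langle\theta,a\rangle\le M$. It contains $F^M$. Define the *effective degree* $\rho^*\in[r,k]$ by
$$\sup_w\inf_{F\in\mathcal F_M}U(w,F)=(\rho^*)^{1/(k-1)}u^*.$$
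The first best corresponds to $\rho^*=k$.

**Theorem 3.** *Let $\gamma=\lceil k\rceil-k$.*

*(a) If $m\le k$, then $\rho^*=m$.*

*(b) We have $\rho^*=k$ if and only if $m\ge k+\gamma L$.*

*(c) If $k<m<k+\gamma L$, then*
$$\frac{k-r}2\Big(\frac m{e(r+1)L}\Big)^\gamma\le\rho^*-r\le2\Big(\frac{2em}L\Big)^\gamma.$$

*The impossibility statements hold even if the principal knows that the noise is $F^M$.*

The proof is in Appendix B. The idea is that under $F^M$, a bonus for $j$ nonzero signals behaves like $v^j$ at small outputs. A bonus with $j<k$ leaves the agent a rent. A bonus with $j>k$ tempts him to overproduce, unless there are enough signals to detect that he has.

**Example 1.** Let $L=100$. The first best needs exactly $12$ signals for $k=1.9$, two signals for $k=2$, and $93$ signals for $k=2.1$.

## 5 LEARNING BEYOND THE LINEAR BENCHMARK

In each of $T$ rounds the principal posts a contract $w_t$, a fresh agent drawn from $\mathcal D$ responds, and she observes the signals and $y$. Write $U_t=U(w_t,F)$. She knows $k$ but not $\mathcal D$.

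### 5.1 Regret Against the Linear Contract

We use the diversity and boundedness conditions from Section 5 of Zuo (2024). All constants in them are known, but $\theta$ is not.

**Assumption 3.** A known compact set $\mathcal B\subset\mathbb R_+^d$ contains $\theta/k$. For all $\beta\in\mathcal B$, every type has $\|a(\beta)\|^2\le K_0$, and $\mathbb E_{\mathcal D}[a(\beta)a(\beta)^\top]\succeq\lambda_0I$ with $\lambda_0>0$. Given $a$, the signals and $y$ are independent and $\sigma_0$-subgaussian.

Let $b$ and $\bar b$ be the least and greatest norms in $\mathcal B$. Diversity forces $b>0$.

**Theorem 4.** *Let $k\ge2$ and $m=2$. Under Assumption 3, there is an algorithm with*
$$Tu^*-\mathbb E\sum_{t=1}^TU_t\le C_0-\frac{\lambda_0b}{32\sqrt{K_0}}\,T,$$
*where $C_0$ is polynomial in $d,k,K_0,\sigma_0,\bar b,1/b,1/\lambda_0$ and independent of $T$.*

*Proof.* Post a fixed $\beta_0\in\mathcal B$ for $n$ rounds. Let $\hat G$ and $\hat g$ be the sample means of $x^2(x^1)^\top$ and $x^2y$. Their expectations are $G=\mathbb E[a(\beta_0)a(\beta_0)^\top]$ and $G\theta$. Use a constrained form of Zuo's GMM estimator:
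$$\hat\beta\in\arg\min_{\beta\in\mathcal B}\|\hat g-k\hat G\beta\|.$$
Let $\xi=\|\theta-k\hat\beta\|$. Comparing the objective at $\hat\beta$ and at $\theta/k$ gives
$$\lambda_0\xi\le2\|\hat g-G\theta\|+2k\bar b\,\|\hat G-G\|_F.$$
The summands are i.i.d. with polynomially bounded second moments. So a polynomial $n$ ensures $\mathbb E\xi\le\lambda_0b/(96K_0)$.

Afterwards, post the contract of Lemma 1 with $\beta=\hat\beta$ and $\bar s=\sqrt{K_0}\|\hat\beta\|$. For each type, comparison with the effort $a(\theta/k)$ gives
$$(k-1)s=k\max_a\{\langle\hat\beta,a\rangle-c(a)\}\ge u_c-\xi\sqrt{K_0}.$$
Diversity gives $\mathbb E_{\mathcal D}[s^2]\ge\lambda_0\|\hat\beta\|^2$. Hence every round after the first $n$ has
$$U_t\ge u^*+\frac{\lambda_0b}{16\sqrt{K_0}}-3\xi\sqrt{K_0}.$$
Take expectations and absorb the first $n$ rounds into $C_0$. ∎

**Remark 4.** Theorems 1 and 2 limit any further improvement. For each population and $\epsilon>0$, there is bounded noise under which every algorithm has regret at least $-(r^{1/(k-1)}-1+\epsilon)u^*T$. In particular, for $k<2$ no noise-independent gain per round is possible.

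### 5.2 Regret Against the Optimal Contract

We now compete with $V_m$. To isolate the new difficulty, let $\theta$ be known, so that the best linear contract needs no learning.

**Upper Bound.** Identical agents allow the principal to learn the full gain quickly.

**Proposition 1.** *Suppose there is one unknown type, a positive lower bound on $\bar v$ is known, and the signals are $\sigma_0$-subgaussian with $\sigma_0$ known. There is an algorithm that, with probability at least $1-1/T$, earns*
$$\sum_{t=1}^TU_t\ge r^{1/(k-1)}u^*T-O(\log^2T).$$

The proof is in Appendix C. For $k=m=2$, the principal collects the entire first-best surplus up to $O(\log^2T)$.

**Lower Bound.** Diversity makes linear contracts easy to learn, but it can make the optimal contract very hard to learn.

**Theorem 5.** *Let $k=m=2$ and $\theta=\mathbf 1$. Fix any noise allowed by Assumption 3, possibly none. There is an absolute constant $c_1>0$ such that the following holds for all large $d$ and all $T\le e^{c_1d}$. For every algorithm, using arbitrary contracts, some population gives*
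$$TV_2-\mathbb E\sum_{t=1}^TU_t\ge T/50.$$
*This population has $V_2\le1$ and satisfies Assumption 3 with $\mathcal B=[1/4,1]^d$, $K_0=4$ and $\lambda_0=d^{-3}$.*

The proof is in Appendix D. It uses a slow type and a fast type, where the fast type is bad at one hidden bundle of tasks. A bilinear contract that assigns this bundle to the slow type removes all rents. Any one contract, however, reveals the bundle with exponentially small probability.

## 6 CONCLUSION

Repeated signals change which contract is optimal. Each independent signal raises the usable degree of the payment by one, up to $\lfloor k\rfloor$, and this fixes exactly how far the linear benchmark can be beaten.

Our analysis relies on risk neutrality, which matters because products of signals can be volatile. It also leaves open the optimal regret against $V_m$ for diverse agents in fixed dimension.

## References

Ai, R., Simchi-Levi, D., and Zhong, H. (2026). Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353.

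Carroll, G. (2015). Robustness and linear contracts. *American Economic Review*, 105(2).

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

Dütting, P., Roughgarden, T., and Talgam-Cohen, I. (2019). Simple versus optimal contracts. *ACM EC*.

Frick, M., Iijima, R., and Ishii, Y. (2023). Monitoring with rich data. Working paper.

Halmos, P. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17(1).

Holmström, B. and Milgrom, P. (1991). Multitask principal–agent analyses. *Journal of Law, Economics, and Organization*, 7.

Innes, R. (1990). Limited liability and incentive contracting with ex-ante action choices. *Journal of Economic Theory*, 52(1).

Kambhampati, A. (2024). Robust performance evaluation of independent and identical agents. arXiv:2401.16542.

Laffont, J.-J. and Martimort, D. (2002). *The Theory of Incentives*. Princeton University Press.

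Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., and Jordan, M. I. (2023). The sample complexity of online contract design. *ACM EC*.

Zuo, S. (2024). Learning under moral hazard with instrumental regression and generalized method of moments. arXiv:2405.20642.

Zuo, S. (2026). Distributional robustness of linear contracts. arXiv:2604.24732.

# Supplementary Materials

## A PROOF OF THEOREM 2(c)

Fix a type $c$ and let $\Lambda\to\infty$. Give probability $\Lambda^{-3/2}$ to $c'=\Lambda^{1-k}c$ and the rest to $c$. Since $c'(\Lambda a)=\Lambda c(a)$, the first-best surplus of $c'$ is $O(\Lambda)$. This type therefore adds at most $O(\Lambda^{-1/2})$ to $U$, and $u^*\to u_c$.

Let $W$ be the optimal polynomial. Since $U\ge0$, the principal's utility from $c'$ is at least $-O(\Lambda^{3/2})$. That agent's own utility is then $O(\Lambda^{3/2})$. He could choose $\Lambda\mathbf 1$, so $W(\Lambda\mathbf 1)=O(\Lambda^{3/2})$. Thus every coefficient of degree at least two is $O(\Lambda^{-1/2})$.

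Again because $U\ge0$, the effort $a$ of type $c$ stays bounded. The equality in (2) now gives $kc(a)\le W(a)+o(1)$. By (1), $V_m\le u_c+o(1)$. ∎

## B PROOF OF THEOREM 3

**Upper Bounds.** Take a contract with positive utility under $F^M$. Let $a$ be the chosen effort, with output $v$, expected payment $P$ and cost $\kappa$. Then $v>P\ge\kappa\ge C(v)$, so $0<v<e\bar v$. Put $p=v/M$, so that $p<e/L\le1$.

Under effort $ta$ with $0\le t\le1/p$, the number of nonzero signals is binomial with parameters $m$ and $tp$. Given this number, the law of the signals does not depend on $t$. Hence
$$W(ta)=\sum_{j=0}^mb_j(tp)^j(1-tp)^{m-j},\qquad b_j\ge0.$$
Define a random integer $J$ by $\Pr[J=j]=b_jp^j(1-p)^{m-j}/P$. The agent's optimality reads
$$P\;\mathbb E\Big[t^J\Big(\frac{1-tp}{1-p}\Big)^{m-J}\Big]\le P-\kappa+t^k\kappa. \tag{3}$$
Equality holds at the interior point $t=1$. Differentiating there gives
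$$\rho:=\frac{k\kappa}P=\frac{\mathbb EJ-mp}{1-p}\le\mathbb EJ. \tag{4}$$
By (1), the principal earns at most $\rho^{1/(k-1)}u^*$. Also $\rho\le k$.

*Part (a).* We have $\rho\le\mathbb EJ\le m$, and Theorem 2(a) matches this.

*Part (c).* Here $r=\lfloor k\rfloor$ and $\gamma=r+1-k\in(0,1)$. It suffices to show $\rho-r\le2(2mp)^\gamma$. If $mp>1/4$, the right side exceeds $1$ and we are done.

Otherwise take $t=1/(2mp)\ge2$. Then $(1-tp)^m\ge1/2$, and the right side of (3) is at most $Pt^k$. So $\mathbb E\,t^J\le2t^k$. Every integer $j$ satisfies $t^j\ge t^{r+1}(j-r)$. Therefore $\mathbb EJ-r\le2t^{-\gamma}$, as required.

*Necessity in (b).* Suppose the utilities of a sequence of contracts tend to the first best. Then $v\to\bar v$ and $P,\kappa\to C(\bar v)$. Pass to a subsequence along which the law of $J$ converges. In the limit, (3) and (4) hold with $p=1/L$ and $P=\kappa$.

Letting $t\to0$ in (3) forces $J\ge\lceil k\rceil$ almost surely. By (4), $\mathbb EJ=k+(m-k)/L$. Hence $m-k\ge\gamma L$.

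**Lower Bounds.** Theorem 2(a) covers integer $k$. So assume $\gamma>0$ and $m\ge\ell:=\lceil k\rceil=r+1$.

For $\tau\in(0,1]$, set $q_j=\tau\min\{1,\langle\theta,x^j\rangle/M\}$ and define the bonus
$$\prod_{j\le\ell}q_j\prod_{j>\ell}(1-q_j).$$
Under any $F\in\mathcal F_M$ its mean is $\psi(q)=q^\ell(1-q)^{m-\ell}$, where $q=\mathbb Eq_1$. For outputs $v\le M$ we have $q=\tau v/M$. For larger outputs, $q\le\tau\le\tau v/M$.

*Sufficiency in (b).* The ratio $\psi(q)/q^k$ is maximized at $q^*=\gamma/(m-k)$. Take $\tau=q^*L\le1$, and scale the bonus so that its mean at output $\bar v$ is $C(\bar v)$. Its mean at every output $v$ is then at most $C(v)$. So the efficient output is a best response and leaves no rent.

*Part (c).* Let
$$\rho_0=r+\frac{k-r}2\Big(\frac m{e\ell L}\Big)^\gamma.$$
Since $m<k+\gamma L\le\ell L$, we have $\rho_0<k$. We will implement $v=v_{\rho_0}$ with payment at most $(k/\rho_0)C(v)$. By (1), this suffices.

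Take $\tau=1$ and $p=v/M\in[1/(eL),1/L]$. Define
$$g(t)=\frac{\psi(tp)}{\psi(p)},\qquad h=g'(1)=\frac{\ell-mp}{1-p},\qquad t_0=\frac\ell{mp}.$$
From $(m-k)p<\gamma$ and $m\ge\ell$ we get $k<h\le\ell$. The function $g$ peaks at $t_0\in(1,1/p]$. Also $g(t)\le t^h$, because $\log g$ is concave in $\log t$. Put
$$B=\frac{k(k-r)}{h(h-r)}\,t_0^{-\gamma},\qquad A=\frac{k-hB}r\ge0.$$
Combine a product of $r$ scores $\langle\theta,x^j\rangle$ with the bonus, so that output $tv\le M$ is paid $C(v)(At^r+Bg(t))$ in expectation.

We check that $t=1$ is a best response. Let $D_s(t)=t^s-1-\frac sr(t^r-1)$. As a function of $t^r$, it vanishes together with its derivative at $1$, and its second derivative is $s(s-r)t^{s-2r}/r^2$. On $(0,t_0]$ we have $t^{h-k}\le t_0^\gamma$. Comparing second derivatives gives $BD_h\le D_k$ on $[0,t_0]$.

In units of $C(v)$, the agent's gain from moving to $t\le t_0$ is therefore at most
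$$A(t^r-1)+B(t^h-1)-(t^k-1)=BD_h(t)-D_k(t)\le0.$$
Moving beyond $t_0$, even to outputs above $M$, is no better than moving to $t_0$. The bonus cannot exceed its peak, and $At^r-t^k$ decreases for $t\ge1$ because $rA\le k$.

Finally, $A+B=\frac kr\big(1-\frac{k-r}ht_0^{-\gamma}\big)$. Using $r/h\ge1/2$ and $1/t_0\ge m/(e\ell L)$, we get $k/(A+B)\ge\rho_0$. ∎

## C PROOF OF PROPOSITION 1

For $\mu>0$ and $\epsilon\in(0,1]$, use the multilinear contract whose expected payment at output $v$ is
$$W(v)=\epsilon\,\frac rk\,v+(1-\epsilon)\frac\mu k\Big(\frac v\mu\Big)^r.$$
Put $z=\log(v/\mu)$ and
$$f_\epsilon(z)=z-\frac1{k-1}\log\big(\epsilon+(1-\epsilon)e^{(r-1)z}\big).$$
Since $C'(v)=\frac rk(v/v_r)^{k-1}$, the agent's marginal utility has the sign of $\log(v_r/\mu)-f_\epsilon(z)$. We have $f_\epsilon(0)=0$ and
$$(k-1)f_\epsilon'(z)=k-r+\frac{(r-1)\epsilon}{\epsilon+(1-\epsilon)e^{(r-1)z}}.$$
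So $0<f_\epsilon'\le1$, and a root of $f_\epsilon(z)=\log(v_r/\mu)$ gives the unique best response. On $[-2,2]$, $f_\epsilon'$ is within a factor $K=e^{2(r-1)}$ of $f_\epsilon'(0)$. Also $f_{\epsilon/2}'(0)\ge f_\epsilon'(0)/2$.

**Algorithm.** Start with $\mu=1$. Epoch $i\ge0$ uses $\epsilon=2^{-i}$ for $n_02^i$ rounds. At its end, let $\hat v$ be the average of $\langle\theta,x^1\rangle$ over the epoch. Set $\hat z=\log(\hat v/\mu)$ and replace $\mu$ by $\mu'=\mu e^{f_\epsilon(\hat z)}$. If $\hat v\le0$, post $\theta/k$ from then on.

Call epoch $i$ *good* if $|\hat z-z|\le2^{-i/2}/(2K^2)$. Whenever $v\ge v_r/e$, a suitable $n_0=O(\log T)$ makes the epoch good with probability at least $1-T^{-2}$.

**Induction.** Suppose epoch $i$ is good and has $|z|\le1$. Then
$$|\log(v_r/\mu')|=|f_\epsilon(z)-f_\epsilon(\hat z)|\le2^{-i/2}f_{\epsilon/2}'(0)/K.$$
So the next epoch has a root with $|z'|\le2^{-i/2}$. In epoch $0$ we have $v=v_r$ and $f_1(z)=z$, so no bound on $z$ is needed. In later epochs, $|\log(v/v_r)|=|z-f_\epsilon(z)|\le|z|\le1$. Hence all completed epochs are good with probability at least $1-1/T$.

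**Loss.** The condition $W'(v)=C'(v)$ gives $W(v)=\frac krC(v)+\epsilon\frac{r-1}kv$. By (1), the loss per round in epoch $i\ge1$ is $O(z^2+\epsilon)=O(2^{-i})$. In epoch $0$ it is $O(1)$. Each of the $O(\log T)$ epochs thus loses $O(n_0)$. ∎

## D PROOF OF THEOREM 5

**The Populations.** Let $\eta=1/320$. Write $v=\sum_ia_i$, $a(S)=\sum_{i\in S}a_i$, and $\nu(a)^2=v^2+\eta d\|a\|^2$. Let $\phi(t)=1$ for $t\le1$ and $\phi(t)=(t+1/t)/2$ for $t\ge1$. For $S\subseteq[d]$, define
$$N_S(a)=\nu(a)\,\phi\big(4a(S)/\nu(a)\big),\qquad N_S(0)=0.$$
Then $N_S\ge\max\{\nu,2a(S)\}$, and $N_S=\nu$ whenever $4a(S)\le\nu$.

The population $\mathcal D_S$ consists of:

- a slow type $\nu^2/2$, with probability $1/3$;
- a fast type $N_S^2/4$, with probability $1/3$;
- for each $i$, a specialist $\nu^2/2+\Gamma\sum_{j\ne i}a_j^2$, with probability $1/(3d)$.

The function $\phi$ is convex and continuously differentiable. Its perspective $(\nu,z)\mapsto\nu\phi(z/\nu)$ is convex, nondecreasing in $z$, and strictly increasing in $\nu$. Since $\nu$ is a Euclidean norm that increases on the orthant, the fast type satisfies Assumption 1. The other types clearly do.

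Let $\beta\in\mathcal B$. Every type has $c\ge v^2/4$, so his response satisfies $v\ge\langle\beta,a\rangle=2c(a)\ge v^2/2$. Thus $\|a\|\le v\le2$. As $\Gamma\to\infty$, the response of specialist $i$ tends to $\beta_i\mathbf e_i/(1+\eta d)$, uniformly on $\mathcal B$. For large $d$, we can therefore fix $\Gamma\ge d^2$ such that $\lambda_0=d^{-3}$ is valid. No type generates surplus above $1$, so $U\le1$ always.

**Lemma 2.** *If $|S|,|S^c|\ge d/16$, then $V_2\ge10/21$ for $\mathcal D_S$.*

*Proof.* Let $A=a(S)$ and $B=a(S^c)$. Put $\eta_1=\eta d/|S|$ and $\eta_2=\eta d/|S^c|$, both at most $1/20$. By Cauchy–Schwarz,
$$\nu^2\ge(1+\eta_1)A^2+2AB+(1+\eta_2)B^2.$$
Use the bilinear contract with $W=\frac12(1+\eta_1)A^2+\frac14(1+\eta_2)B^2$. Clearly $W\le\nu^2/2$. If $B\ge A$, then $4W\le\nu^2\le N_S^2$. If $B<A$, then $4W\le4A^2\le N_S^2$. So no type can obtain positive utility.

The slow type breaks even on efforts spread uniformly over $S$, and the fast type on efforts spread uniformly over $S^c$. At the best scales, these efforts earn the principal $1/(2(1+\eta_1))$ and $1/(1+\eta_2)$. Specialists can choose zero effort. Averaging gives at least $10/21$. ∎

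**Lemma 3.** *For large $d$, every contract earns at most $0.45$ on $\mathcal D_\emptyset$, under any noise.*

*Proof.* If the slow type chooses $a$, then $W(a)\ge\nu(a)^2/2$. By imitating him, the fast type secures utility at least $\nu(a)^2/4$. The principal's utilities from these two types therefore sum to at most
$$\max_v\{v-\tfrac34v^2\}+\max_v\{v-\tfrac14v^2\}=\tfrac43.$$
A specialist generates surplus at most $1/(2\eta d)+d/(4\Gamma)=o(1)$. Hence $U\le4/9+o(1)$. ∎

**Completing the Proof.** Run the algorithm on $\mathcal D_\emptyset$. If it posts a contract with $U=-\infty$ with positive probability, we are done. Otherwise, let $a_t$ be the fast type's response to $w_t$, whether or not he is drawn in round $t$. Let $E_S$ be the event that $4a_t(S)>\nu(a_t)$ for some $t\le T$.

Passing from $\mathcal D_\emptyset$ to $\mathcal D_S$ only raises the fast type's cost. Outside $E_S$, his cost at each $a_t$ is unchanged. So $a_t$ remains a best response, and it remains a favorite of the principal, since the set of best responses can only shrink. Resolve any remaining tie in favor of $a_t$. The two runs can then be coupled to coincide outside $E_S$. By Lemma 3, on $\mathcal D_S$,
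$$\mathbb E\sum_tU_t\le T\,(0.45+\Pr[E_S]).$$

Now include each task in $S$ independently with probability $1/8$. For a fixed $a\ne0$, we have $\mathbb E\,a(S)=v/8\le\nu(a)/8$. Hoeffding's inequality gives
$$\Pr_S[4a(S)>\nu(a)]\le\exp\Big(-\frac{\nu(a)^2}{32\|a\|^2}\Big)\le e^{-\eta d/32}.$$

The run on $\mathcal D_\emptyset$ is independent of $S$. For large $d$, the set $S$ meets the condition of Lemma 2 with probability at least $1/2$. Hence some such $S$ has $\Pr[E_S]\le2Te^{-\eta d/32}$. With $c_1=\eta/64$ and $d$ large, this is at most $0.005$. On this $\mathcal D_S$, the regret is at least $(10/21-0.455)T\ge T/50$. ∎
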